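# A Short Proof of the Regret Bound for Continuous Semantic Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic cache lowers the cost of serving a Large Language Model (LLM) by answering a query with the stored response to a nearby one. Atalar et al. (2026) state an $\tilde O(\sqrt T)$ regret bound for an online algorithm that learns such a cache with few updates, under a clustering assumption on the queries. We give a short, elementary proof of this bound for the unchanged algorithm, with the assumption read as in their proof. It uses no concentration inequality and no property of kernel regression, and it removes two of the four terms of the bound. The reason is that the assumption, read this way, confines all queries to one small ball. We therefore also treat a weaker reading that allows many separated clusters. There we show that the stated bound is false: a two-query instance has regret $\Omega(T^{3/4})$. Deleting one line of the algorithm restores the bound for Lipschitz kernels, and we prove this directly from the convexity of a log-determinant.

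## CCS Concepts

• **Theory of computation → Online learning theory**; **Caching and paging algorithms**.

## 1 Introduction

LLM calls are costly, and many users ask nearly the same question. An operator can store $k$ responses and reuse them for similar queries. Choosing them is a learning problem, since query frequencies are unknown and the cost of a query is seen only when the LLM is called. Changing the cache has a price too, because new responses must be generated.

Atalar, Liu, Zuo, Wang, Chen and Joe-Wong [2] study this problem in a continuous embedding space. Their main result [2, Theorem 5.1] is that the algorithm `CLCB-SC-LS-Cont` satisfies

$$
\mathrm{Reg}(T)\le O\Big(\underbrace{\beta_T\sqrt{T\gamma_T}}_{\text{Cost}}+\underbrace{\sqrt{m_{\rm eff}T\log T}}_{\text{Arrival}}+\underbrace{(1+2\alpha)L_g\sqrt T}_{\text{Discretization}}+\underbrace{k\,m_{\max}\log\log T}_{\text{Switching}}\Big), \tag{1}
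$$

in the notation recalled below. Their proof splits the regret into five gaps and takes a union bound over data-dependent Voronoi partitions. It also uses a kernel confidence bound, a triggering-probability argument, the elliptical potential lemma, and three lemmas from the discrete theory [10]. **We show that (1) follows from the geometry of the clustering assumption and a count of the switches.**

### 1.1 Related Work

**Learning-Based Semantic Caching.** Liu et al. [10] introduced the model for a finite query set, with a low-switching algorithm built on reverse greedy [9]. The continuous version is due to [2], which contains the only earlier proof of (1) that we know of. Atalar, Beyene, Liu and Joe-Wong [3] later treated multi-turn conversations with a different algorithm, in which a determinant trigger replaces the per-center counters. That algorithm routes queries with the confidence bounds stored at the last switch. Section 4 uses the same device, but keeps the counters of [2] and their $\log\log T$ switching bound.

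**Bandits with Few Updates.** Schedules with $O(\log\log T)$ stages appear in [5], and per-item versions in [7]. Our switch count is the usual calculation for such schedules. The kernel confidence bound in Section 4 is standard [1, 6, 11]. The determinant inequality behind Lemma 4.5 is familiar from work on Brascamp–Lieb inequalities, where a form of it is known as the Ball–Barthe lemma [4]. We apply it to confidence widths that are out of date.

### 1.2 Our Contributions

**(1) A Short Proof** (Section 3): We prove (1), without the Cost and Arrival terms, for the algorithm of [2] under the hypothesis used in its proof. The whole argument is Appendix A.1, which cites nothing.

**(2) A Counterexample** (Section 4): If the clustering assumption is relaxed to hold in mean square, (1) fails for that algorithm already with two clusters and one cache slot.

**(3) A One-Line Repair** (Section 4): If routing uses the bounds from which the cache was built, (1) holds under the relaxed assumption, with $\log\log T$ in place of $\sqrt{\log T}$ in the Arrival term. This result needs a Lipschitz kernel and carries an additive constant independent of $T$.

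All proofs are in the appendix.

## 2 System Model

This section recalls the model and algorithm of [2].

### 2.1 LLM Serving System

**Queries and Costs.** The query space $(\mathcal X,d)$ is compact with diameter $D$. Each query $x_t$ is drawn from a distribution $f$, independently of the past. Every ball of $\mathcal X$ has positive mass, as the dimension condition of [2, Section 2.1] implies. An LLM call on $x_t$ reveals $c(x_t)+\eta_t$. Here $c:\mathcal X\to(0,1]$ is unknown, and $\eta_t$ is $R$-sub-Gaussian given $x_t$ and the past.

**Loss Function.** Let $\phi:\mathbb R_+\to[0,1]$ be a non-decreasing mismatch cost. For a cache $\mathcal M\subseteq\mathcal X$ of size at most $k$, where $k\ge1$, put

$$
g_{\mathcal M}(x)=\min\{c(x),\phi(d(x,\mathcal M))\},\qquad \mathcal L(\mathcal M)=\mathbb E_{x\sim f}\,g_{\mathcal M}(x).
$$

*Assumption* 1 (Lipschitz Loss). Every $g_{\mathcal M}$ is $L_g$-Lipschitz.

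**Learning Objective.** Let $\mathcal M^*$ be the best cache among the queries $x_1,\dots,x_T$, and let $\mathcal M_0=\emptyset$. With $\alpha\ge1$ the approximation ratio of the oracle below,

$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\mathcal L(\mathcal M_t)-\alpha\mathcal L(\mathcal M^*)+\sum_{u\in\mathcal M_t\setminus\mathcal M_{t-1}}c(u)\Big].
$$

Throughout, $T\ge4$ and $J=3+\lceil\log_2\log_2T\rceil$.

### 2.2 The Algorithm `CLCB-SC-LS-Cont`

**Cost Estimates.** Fix a kernel $\kappa$, a ridge $\lambda>0$, and a bound $B\ge\|c\|$ in the reproducing kernel Hilbert space $\mathcal H$ of $\kappa$. Given observed costs $y$ at points with Gram matrix $K$ and kernel vector $\kappa_x$, set

$$
\hat c(x)=\kappa_x^\top(K+\lambda I)^{-1}y,\qquad \sigma^2(x)=\kappa(x,x)-\kappa_x^\top(K+\lambda I)^{-1}\kappa_x .
$$

The lower confidence bound (LCB) is $\underline c=\max\{0,\hat c-\beta\sigma\}$, where

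$$
\beta=B+R\sqrt{2(\gamma+\ln 2T)},\qquad \gamma=\tfrac12\ln\det(I+K/\lambda),
$$

and $\beta=B$ when there are no data. Let $\gamma_T$ be the maximum of $\gamma$ over lists of at most $T$ points, and $\beta_T$ the corresponding $\beta$.

**Rounds.** Fix a radius $\epsilon>0$ and start from $\mathcal S_0=\emptyset$. Round $t$ has four steps.

1. *Net.* If $d(x_t,\mathcal S_{t-1})>\epsilon$, add $x_t$ as a center. Call the resulting set $\mathcal S_t$, and let $u_t$ be its center nearest to $x_t$.
2. *Stages.* A global counter records all past rounds. The local counter of a center $u$ records the past rounds $i$ with $u_i=u$ and $Z_i=1$ (see step 4). Each counter groups its rounds into stages. If its closed stages hold $n$ rounds, the open stage is closed once its size reaches $1+\sqrt{Tn}$ (global) or $1+\sqrt{Tn/|\mathcal S_t|}$ (local). Round $t$ is a *switch* if a center is added or a stage is closed.
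3. *Cache.* At a switch, compute $\underline c$, and let $\hat w(u)$ be the fraction of $x_1,\dots,x_{t-1}$ whose nearest center in $\mathcal S_t$ is $u$. The reverse greedy oracle returns $\mathcal M_t\subseteq\mathcal S_t$ of size $\min\{k,|\mathcal S_t|\}$. Up to the factor $\alpha$, it minimizes
$$\sum_{u\in\mathcal S_t}\hat w(u)\min\{\underline c(u),\phi(d(u,\mathcal M))\}\tag{2}$$
over caches $\mathcal M\subseteq\mathcal S_t$. In other rounds, $\mathcal M_t=\mathcal M_{t-1}$.
4. *Routing.* Recompute $\underline c(u_t)$ from the current data. If $\underline c(u_t)\le\phi(d(x_t,\mathcal M_t))$, set $Z_t=1$, call the LLM on $x_t$, and add the observation to the data. Otherwise set $Z_t=0$ and serve from the cache.

The LCB is not clipped at zero in [2]. Clipping changes no decision: it shifts (2) by an amount independent of $\mathcal M$ and preserves the test in step 4.

## 3 Theoretical Results for `CLCB-SC-LS-Cont`

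This section states the clustering assumption and our main result. Let $r_t=\sup_{x\in\mathcal X}d(x,\mathcal S_t)$ and $\Lambda=\max_{t\le T}\sqrt t\,r_t$.

*Assumption* 2 (Clustered Arrivals). Almost surely $|\mathcal S_T|\le m_{\rm eff}$. Moreover, $r_t=O(1/\sqrt t)$ in one of the following senses, for a constant $C$:

- **(a)** $\Lambda\le C$ almost surely;
- **(b)** $\mathbb E\Lambda^2\le C^2$.

As in [2], $m_{\rm eff}\le m_{\max}$, where $m_{\max}$ is the worst-case size of the net.

**Discussion of Assumption 2.** The radius $r_t$ is random, and [2, Assumption 2] does not specify the sense in which it decays. The proof in [2] applies the bound to every query in every round, with no exceptional event. This is (a).

Version (b) is weaker. It holds, with $C^2=C_0^2+D^2$, whenever $\Lambda\le C_0$ with probability at least $1-1/T$. It also holds for finitely many clusters of fixed positive mass that have diameter at most $\min\{\epsilon,C_0/\sqrt T\}$ and lie more than $\epsilon$ apart. In that case $\Lambda^2$ is at most $C_0^2$ plus $D^2$ times the waiting time to see every cluster.

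**Theorem 3.1** (Regret of `CLCB-SC-LS-Cont`). *Under Assumptions 1 and 2(a),*

$$
\mathrm{Reg}(T)\le\underbrace{4CL_g\sqrt T}_{\text{Discretization}}+\underbrace{3kJ\,m_{\rm eff}}_{\text{Switching}} .
$$

*In particular, (1) holds. The same bound holds under Assumptions 1 and 2(b) if $m_{\rm eff}\le k$.*

**Comparison to the Original Bound.** Theorem 3.1 implies [2, Theorem 5.1] for every kernel, ridge and noise level. The idea is that all $T$ queries may land close together, in which case the net has one center. An almost sure bound on $r_T$ must cover this outcome, so $\mathcal X$ has diameter $O(1/\sqrt T)$ and every nonempty cache is nearly optimal. The last sentence of the theorem covers another reading of [2, Assumption 2], in which each cluster surrounds one of the at most $k$ optimal cache points.

The proof needs only one lemma.

**Lemma 3.2** (Number of switches). *On every sample path, at most $J$ global stages are closed, and there are at most $3J|\mathcal S_T|$ switches.*

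## 4 Theoretical Results for More Clusters than Cache Slots

We now take Assumption 2(b) with $m_{\rm eff}$ unrestricted, so that the algorithm must learn which clusters to cache. Here (1) can fail.

**Proposition 4.1** (Counterexample). *There is an instance, independent of $T$, with $k=1$, $m_{\rm eff}=2$ and $\alpha=1$, that satisfies Assumptions 1 and 2(b) and has the following property. The right side of (1) is $O(\sqrt{T\log T})$, but* `CLCB-SC-LS-Cont` *has $\mathrm{Reg}(T)\ge T^{3/4}/50$ for all large $T$.*

The proof in [2] applies the oracle guarantee to the current estimates in every round, whereas the cache was computed from the estimates at the last switch. In the counterexample, routing quickly learns that an uncached query is expensive and stops sending it to the LLM. Its local counter then stalls, so the poor cache stays in place.

**Stored-Bound Routing.** We remove the recomputation in step 4, which is Line 3 of Algorithm 5 in [2]. Routing then uses the LCB from the most recent switch. Nothing else changes. We write $\underline c_t$, $\sigma_t$ and $\hat w_t$ for the quantities computed at the last switch up to and including round $t$.

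*Assumption* 3 (Regularity). The function $\phi$ is $L_g$-Lipschitz, the map $x\mapsto\psi_x=\kappa(x,\cdot)\in\mathcal H$ is $L_\kappa$-Lipschitz, and $\lambda\ge1$.

The first condition is also used in the proof in [2]. The second holds for the RBF kernel used there, with $L_\kappa$ the inverse length scale. The third makes the multiplier $\beta$ valid. It can be dropped if $R$ is replaced by $R/\sqrt\lambda$ in $\beta$.

**Theorem 4.2** (Regret with stored-bound routing). *Under Assumptions 1, 2(b) and 3,*

$$
\begin{aligned}
\mathrm{Reg}(T)\le{}&\underbrace{30\sqrt{2\lambda+34L_\kappa^2C^2}\;\beta_T\sqrt{T\gamma_T}}_{\text{Cost}}+\underbrace{6(1+\alpha)J\sqrt{m_{\rm eff}T}}_{\text{Arrival}}\\
&+\underbrace{(1+2\alpha)CL_g\sqrt T}_{\text{Discretization}}+\underbrace{4kJ\,m_{\rm eff}}_{\text{Switching}}+\frac{16C^2}{\epsilon^2}.
\end{aligned}
$$

For a fixed kernel and radius this gives (1), whose constants already depend on $\lambda$, $\alpha$ and $C$. The proof uses Lemma 3.2 and three further lemmas. Let $\tau$ be the first round with $r_\tau\le\epsilon/4$, or $\tau=T$ if there is none.

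**Lemma 4.3** (The net stops growing). *We have $\tau\le1+16\Lambda^2/\epsilon^2$. If $\tau<T$, then:*

1. *round $\tau$ is a switch, and $\mathcal S_t=\mathcal S_\tau=:\mathcal S$ for all $t\ge\tau$;*
2. *two points lie in the same Voronoi cell of $\mathcal S$ if and only if their distance is at most $\epsilon/2$;*
3. *$\sum_{t\le T}d(x_t,u_t)^2\le17\Lambda^2$.*

By part 2, the centers are random but their cells are not. No union bound over partitions is therefore needed. Let $w(u)$ be the mass of the cell of $u\in\mathcal S$.

**Lemma 4.4** (Arrival error). $\;\mathbb E\sum_{\tau<t\le T}\|\hat w_t-w\|_1\le6J\sqrt{m_{\rm eff}T}$.

The last lemma is deterministic. It takes the place of the elliptical potential lemma when widths are refreshed only at switches.

**Lemma 4.5** (Sum of stored widths). *Let $\mathcal S\subseteq\mathcal X$ have $m$ points. For $n\in\mathbb Z_{\ge0}^{\mathcal S}$, put*

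$$W(n)=\lambda I+\sum_u n_u\,\psi_u\otimes\psi_u,\qquad v_u(n)=\langle\psi_u,W(n)^{-1}\psi_u\rangle .$$

*Let $n^0\le n^1\le\cdots$ be a finite sequence of such vectors, each with coordinate sum at most $T$, and let $\Delta^j=n^{j+1}-n^j$. If $\Delta^j_u\le3\sqrt{Tn^j_u/m}$ whenever $n^j_u\ge1$, then*

$$\sum_{j,u:\ n^j_u\ge1}\Delta_u^j\sqrt{v_u(n^j)}\le15\sqrt{T\gamma_T}.$$

## 5 Conclusion

With the clustering assumption read as in its original proof, the regret bound for continuous semantic caching follows from a diameter bound and a switch count. Under the weaker reading that admits many clusters, the bound fails for the algorithm as printed. It holds, for Lipschitz kernels, once routing and cache selection share the same confidence bounds.

## A Appendix

### A.1 Proofs for `CLCB-SC-LS-Cont`

**Proof of Lemma 3.2.** Let $m=|\mathcal S_T|$. Take $N=T/m$ for a local counter and $N=T$ for the global one, so $1\le N\le T$. Let $n_j$ be the total size of the counter's first $j$ closed stages. Then

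$$n_1\ge1,\qquad n_{j+1}\ge n_j+\sqrt{Nn_j}.$$

By induction $n_j\ge N^{1-2^{1-j}}$, which is at least $N/2$ for $j\ge J-2$. Every later closed stage therefore has size at least $N/2$. So a counter that records $n$ rounds closes at most $J-2+2n/N$ stages.

This gives at most $J$ global stages. The local counters record at most $T$ rounds in total, so they close at most $mJ$ stages. Adding the $m$ new centers gives at most $J+mJ+m\le3mJ$ switches. □

**Proof of Theorem 3.1.** Let $x\in\mathcal X$, and let $u$ be a nearest point of the nonempty cache $\mathcal M_t$. Since $\phi$ is non-decreasing,

$$g_{\mathcal M_t}(u)=\min\{c(u),\phi(0)\}\le g_{\mathcal M^*}(u).$$

Applying Assumption 1 to both functions gives $g_{\mathcal M_t}(x)\le g_{\mathcal M^*}(x)+2L_g\,d(x,\mathcal M_t)$. As $\alpha\ge1$ and $\mathcal L\ge0$,

$$
\mathcal L(\mathcal M_t)-\alpha\mathcal L(\mathcal M^*)\le2L_g\sup_{x\in\mathcal X}d(x,\mathcal M_t).\tag{3}
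$$

Suppose Assumption 2(a) holds, and fix a ball of radius $\epsilon/2$ in $\mathcal X$. With positive probability all $T$ queries fall in it, and then $\mathcal S_T=\{x_1\}$. Since $r_T\le C/\sqrt T$ almost surely, some point of $\mathcal X$ is within $C/\sqrt T$ of all the others. Hence $D\le2C/\sqrt T$, and the right sides of (3) sum to at most $4CL_g\sqrt T$.

Suppose instead that Assumption 2(b) holds and $m_{\rm eff}\le k$. Then $\mathcal M_t=\mathcal S_t$, so the right side of (3) is $2L_gr_t\le2L_g\Lambda/\sqrt t$. The expected sum is again at most $4CL_g\sqrt T$.

Each switch costs at most $k$, so Lemma 3.2 finishes the proof. □

### A.2 Proof of the Counterexample

**Proof of Proposition 4.1.** Let $\mathcal X=\{a,b\}$ with $d(a,b)=1$, $f(a)=0.9$ and $f(b)=0.1$. Finite query sets are a special case of the model [2, Section 3]. Take

$$c\equiv1,\quad \phi(z)=\min\{z,\tfrac12\},\quad R=0,\quad B=2,\quad \lambda=k=1,\quad \epsilon=\tfrac12,$$

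and $\kappa(x,y)=\mathbf 1\{x=y\}$. Then $\|c\|=\sqrt2\le B$, and Assumptions 1 and 3 hold with $L_g=1$. Assumption 2(b) holds because $\Lambda^2$ is at most the waiting time to see both points.

The objective (2) is additive over the uncached points. So the oracle is exact, and the curvature formula of [2] also gives $\alpha=1$. Since $\beta_T=2$ and $\gamma_T\le\ln(1+T)$, the right side of (1) is $O(\sqrt{T\log T})$.

A point observed $n$ times has unclipped LCB $\ell(n)=\frac n{n+1}-\frac2{\sqrt{n+1}}$. This is increasing in $n$, and

$$\ell(4)<0<\ell(5)<\tfrac1{50},\qquad \ell(18)<\tfrac12<\ell(19).$$

As $\phi\le\frac12$, each point is observed at most 19 times. For large $T$, neither local counter ever closes its second stage.

Condition on $x_1=\dots=x_5=a$ and $x_6=b$, which has probability greater than $0.059$. The LLM is called in all six rounds. At the switches in rounds 6 and 7 we have $\underline c(a)=\ell(5)>0=\underline c(b)$, so the cache is $\{a\}$. The next switch is the global one in round $s=2+\lceil1+\sqrt T\rceil$. Until then $a$ is not observed again, because $\ell(5)>\phi(0)$.

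By the law of large numbers, with conditional probability tending to 1, $b$ makes up at least $1/20$ of the first $s-1$ queries. For large $T$ it has then been observed 19 times. In round $s$, the objective (2) is at least $1/40$ for $\{a\}$ and less than $1/50$ for $\{b\}$. The cache becomes $\{b\}$ and stays so for at least $\sqrt{T(s-1)}\ge T^{3/4}$ rounds.

Each of these rounds has regret at least $\mathcal L(\{b\})-\mathcal L(\{a\})=0.4$. No round has negative regret, since $\alpha=1$. Thus $\mathrm{Reg}(T)\ge(0.0236-o(1))\,T^{3/4}$. □

*Remark* 1. The argument uses finitely many strict inequalities on the LCBs, and these depend continuously on $\kappa(a,b)$. It therefore also applies to the RBF kernel with a small enough length scale.

### A.3 Proofs for Stored-Bound Routing

We use two standard results.

- **Doob's inequality** [8, Chapter 4]. Sample means $\bar Y_n$ of i.i.d. square-integrable variables form a reverse martingale. The $L^2$ maximal inequality thus gives $\mathbb E\sup_{n\ge n_0}(\bar Y_n-\mathbb EY_1)^2\le4\operatorname{Var}(Y_1)/n_0$.
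- **Self-normalized concentration** [1], [11, Theorem 1]. Let $(h_t)$ be predictable in a separable Hilbert space, let $(\eta_t)$ be adapted and conditionally $R$-sub-Gaussian, and let $V_t=\lambda I+\sum_{i\le t}h_i\otimes h_i$. With probability at least $1-\delta$, for all $t$,
$$\Big\|V_t^{-1/2}\sum_{i\le t}\eta_ih_i\Big\|\le R\sqrt{\ln\det(V_t/\lambda)+2\ln(1/\delta)}.$$

Apply the second with $h_i=Z_i\psi_{x_i}$ and $\delta=1/T$. For the data of the first $t$ rounds,

$$\hat c-c=V_t^{-1}\Big(\sum_{i\le t}\eta_ih_i-\lambda c\Big),\qquad\sigma^2(x)=\lambda\langle\psi_x,V_t^{-1}\psi_x\rangle .$$

Cauchy–Schwarz and $\lambda\ge1$ then give $|\hat c-c|\le\beta\sigma$. So on an event $\mathcal E$ of probability at least $1-1/T$,

$$0\le c-\underline c_t\le2\beta_T\sigma_t\quad\text{for all }t\le T.\tag{4}$$

**Proof of Lemma 4.3.** If $\tau>1$, then $\epsilon/4<r_{\tau-1}\le\Lambda/\sqrt{\tau-1}$, which bounds $\tau$. Now let $\tau<T$.

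1. The radius changes only when a center is added, so $\tau$ is a switch. No later query is farther than $\epsilon$ from $\mathcal S_\tau$.
2. Every point is within $\epsilon/4$ of its center, and centers are more than $\epsilon$ apart. Points in one cell are thus at most $\epsilon/2$ apart, and points in different cells are more than $\epsilon/2$ apart.
3. The sum is at most $(\tau-1)\epsilon^2+Tr_T^2\le17\Lambda^2$. □

**Proof of Lemma 4.4.** We may assume $\Pr(\tau<T)>0$. By Lemma 4.3, on $\{\tau<T\}$ the cells form one fixed partition with at most $m_{\rm eff}$ parts. Let $p$ be its vector of masses, and $p^{(n)}$ its empirical frequencies among the first $n$ queries. Doob's inequality and Cauchy–Schwarz give

$$\mathbb E\sup_{n\ge n_0}\|p^{(n)}-p\|_1\le\sum_i2\sqrt{p_i/n_0}\le2\sqrt{m_{\rm eff}/n_0}.$$

The global stages are deterministic, and the first consists of round 1. Consider a stage that starts after $n_0\ge1$ rounds. It begins with a switch, so each of its rounds $t>\tau$ has $\|\hat w_t-w\|_1=\|p^{(n)}-p\|_1$ for some $n\ge n_0$. It has at most $2+\sqrt{Tn_0}\le3\sqrt{Tn_0}$ rounds, and so contributes at most $6\sqrt{m_{\rm eff}T}$. By Lemma 3.2, whose proof does not involve the routing rule, there are at most $J$ such stages. □

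**Proof of Lemma 4.5.** Let $K_U$ be the Gram matrix of $U\subseteq\mathcal S$. Expanding in principal minors,

$$F(n):=\ln\det(W(n)/\lambda)=\ln\sum_{U\subseteq\mathcal S}\lambda^{-|U|}\det(K_U)\prod_{u\in U}n_u .$$

The coefficients are nonnegative. Hence $F$ is non-decreasing, and it is convex in the variables $\ln n_u$, being a log-sum-exp. Also $\partial F/\partial n_u=v_u(n)$ and $0\le F(n^j)\le2\gamma_T$.

From now on, sums run over the pairs $(j,u)$ with $n_u^j\ge1$ and $\Delta_u^j\ge1$. Put $\theta^j_u=\ln(n_u^{j+1}/n_u^j)$. The tangent inequality in the nonzero coordinates of $n^j$, and monotonicity in the others, give

$$\sum_un^j_u\,v_u(n^j)\,\theta^j_u\le F(n^{j+1})-F(n^j).$$

Summing over $j$ and using Cauchy–Schwarz,

$$\sum_{j,u}\Delta^j_u\sqrt{v_u(n^j)}\le\sqrt{2\gamma_T}\,\Big(\sum_{j,u}\frac{(\Delta^j_u)^2}{n^j_u\theta^j_u}\Big)^{1/2}.$$

It suffices to bound the last sum by $102T$, since $\sqrt{204}<15$. Drop the indices and write $n'=n+\Delta=ne^\theta$.

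If $\theta\le1$, then $\Delta/n=e^\theta-1\le2\theta$. The term is at most $2\Delta$, and such terms total at most $2T$.

If $\theta>1$, then $n'\le5\Delta/3$, so $n'^2\le An$ with $A=25T/m$. Equivalently, $y:=\ln(A/n)\ge2\theta$. Since $z^2e^{-z}$ decreases on $[2,\infty)$,

$$\frac{\Delta^2}{n\theta}\le\frac{Ae^{2\theta-y}}{\theta}\le\frac{4A\theta}{y^2}\le4A\int_{y-\theta}^{y}\frac{dz}{z^2}.$$

For fixed $u$, the intervals $(y-\theta,y)=(\ln(A/n'),\ln(A/n))$ are disjoint and lie in $[1,\infty)$. Such terms therefore total at most $4Am=100T$. □

**Proof of Theorem 4.2.** By Lemma 4.3, the losses in rounds $t\le\tau$ contribute at most $1+16C^2/\epsilon^2$. By Lemma 3.2, switching contributes at most $3kJm_{\rm eff}$. It remains to treat the losses in rounds $t>\tau$. For these, write $r=r_\tau=r_T\le\Lambda/\sqrt T$ and $m=|\mathcal S|$, and define

$$\underline g_t(u)=\min\{\underline c_t(u),\phi(d(u,\mathcal M_t))\},\qquad \xi_t=Z_t\,\big(c(u_t)-\underline c_t(u_t)\big)^+ .$$

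Both take values in $[0,1]$.

*Step 1: Routing.* We claim that

$$g_{\mathcal M_t}(x_t)\le\underline g_t(u_t)+\xi_t+L_gr .$$

If $Z_t=1$, this follows from Assumption 1 and $g_{\mathcal M_t}(u_t)\le\underline g_t(u_t)+\xi_t$. If $Z_t=0$, stored-bound routing gives $\underline c_t(u_t)>\phi(d(x_t,\mathcal M_t))$. Then

$$g_{\mathcal M_t}(x_t)\le\min\{\underline c_t(u_t),\phi(d(x_t,\mathcal M_t))\}\le\underline g_t(u_t)+L_gr .$$

The event $\{t>\tau\}$ is determined before $x_t$ arrives. On it no center is added, so $\mathcal M_t$ and $\underline g_t$ are also determined before $x_t$ arrives. Averaging over $x_t$,

$$\mathbb E\sum_{t>\tau}\mathcal L(\mathcal M_t)\le\mathbb E\sum_{t>\tau}\big(w\cdot\underline g_t+\xi_t+L_gr\big).\tag{5}$$

*Step 2: Optimism.* Move each point of $\mathcal M^*$ to its nearest center, and call the resulting cache $\mathcal M'$. Moving the query and moving the cache each change the loss by at most $L_gr$, so $w\cdot g_{\mathcal M'}\le\mathcal L(\mathcal M^*)+2L_gr$. On $\mathcal E$, the oracle guarantee at the last switch and $\underline c_t\le c$ give $\hat w_t\cdot\underline g_t\le\alpha\,\hat w_t\cdot g_{\mathcal M'}$. Hence, on $\mathcal E$,

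$$w\cdot\underline g_t\le\alpha\mathcal L(\mathcal M^*)+2\alpha L_gr+(1+\alpha)\|\hat w_t-w\|_1 .\tag{6}$$

*Step 3: Cost estimation.* The switches divide rounds $\tau,\dots,T$ into epochs. Let $n^j_u$ be the number of rounds recorded by the counter of $u$ before epoch $j$, and $\Delta_u^j$ the number recorded during it.

If $\Delta_u^j\ge2$, the last of these rounds is not a switch. At its start, the open stage of $u$ holds at least $\Delta^j_u-1$ rounds and is not closed. Thus in all cases

$$\Delta^j_u<2+\sqrt{Tn_u^j/m}.$$

When $n^j_u=0$ this forces $\Delta^j_u\le1$, so such pairs account for at most $m$ observations in total. When $n_u^j\ge1$ it gives the hypothesis of Lemma 4.5, since $m\le T$.

Next we pass from observed points to centers. Let $V=\lambda I+\sum_iZ_i\,\psi_{x_i}\otimes\psi_{x_i}$, summed over the rounds before epoch $j$. Every $h\in\mathcal H$ satisfies

$$h(u_i)^2\le2h(x_i)^2+2L_\kappa^2\,d(x_i,u_i)^2\|h\|^2 .$$

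Summing and using Lemma 4.3(3) gives $W(n^j)\preceq(2+34L_\kappa^2\Lambda^2/\lambda)\,V$. Inverting, we get for every round $t$ of epoch $j$ and every $u\in\mathcal S$,

$$\sigma_t^2(u)\le(2\lambda+34L_\kappa^2\Lambda^2)\,v_u(n^j).$$

On $\mathcal E$, (4) and Lemma 4.5 now yield

$$\sum_{t>\tau}\xi_t\le m+30\sqrt{2\lambda+34L_\kappa^2\Lambda^2}\;\beta_T\sqrt{T\gamma_T}.\tag{7}$$

*Step 4: Summation.* On $\mathcal E$, insert (6) and (7) into (5). Off $\mathcal E$, use $w\cdot\underline g_t+\xi_t\le2$, which contributes at most 2 in expectation. Then apply Lemma 4.4, and Jensen's inequality with $\mathbb E\Lambda^2\le C^2$. The leftover terms total at most $m_{\rm eff}+3\le kJm_{\rm eff}$, which gives the stated bound. □
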